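# THE CORNER DEPARTURE BY HAND: RUNNING MINIMA AND THE WORST CASE OF TWO POLICIES ON TWO BERNOULLI ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korea Superintelligence Labs determined when a deterministic instance stops being a worst case on two Bernoulli arms, for the Bayes-optimal policy and for three regularised greedy rules. (i) For the Bayes-optimal policy this happens at horizon 3, and the worst case at horizon 4 is $2/3$. (ii) For the greedy rules it happens at horizons $7,10,11$, where the worst case also leaves the boundary of the instance square. (iii) The first departure shows in the sign of the derivative at the corner, and the others do not. Their proof runs a dynamic programme and 78 Bernstein certificates in Lean. We give a proof that needs no computer. Which arm a greedy rule advances first is decided by the running minima of the two scores, so its regret can be read from a short table of lattice-path counts for a single arm. Symmetry and monotonicity leave one two-variable inequality per rule, and completing a square reduces it to one variable. The corner values and the greedy derivatives, previously checked up to horizons 12 and 14, are obtained at every horizon.

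## 1. Introduction

**The objects.** Two Bernoulli arms have means $(p,q)\in Q=[0,1]^2$. Let $S_i$, $F_i$ and $N_i=S_i+F_i$ count the successes, failures and pulls of arm $i$. The regret $R_T(p,q)$ is the expected number of rounds among the first $T$ spent on the worse arm, multiplied by $|p-q|$.

The *Bayes-optimal policy* for horizon $T$ maximises the expected total reward when $p,q$ are independent and uniform. The *regularised greedy* rule $\mathrm{RG}(\alpha,\beta)$ of [5] plays arm 1, then arm 2, and afterwards an arm of largest *score* $(S_i+\alpha)/(N_i+\beta)$. Both settle ties with a fair coin.

Following [2], the reference corner is $(1,0)$ for the first policy and $(0,1)$ for the second. Let $T_{\rm c}$ be the first horizon at which that corner does not maximise $R_T$ on $Q$, and $T_{\rm e}$ the first at which no point of $\partial Q$ does. Put $D_T=\partial_pR_T(1,0)$.

**What is in print.** The theorem below is due to [2], apart from the removal of the restrictions $T\le12$ on the corner values and $T\le14$ on the greedy derivatives. We know of no other proof. The one in [2] generates the regret polynomials by machine. It treats 25 pairs of a greedy rule and a horizon on both halves of the square, and then twelve edges, with 74 certificates in all. The Bayes-optimal policy takes four more certificates and an automated inequality search.

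Two ideas used here are borrowed. That an index rule interleaves its arms according to the running minima of their indices is familiar from the theory of the Gittins index (Mandelbaum [3], Weber [4]). Zhou, Li and Wang [5] use score minima to study the absorption probabilities of regularised greedy. Lemma 2.2 is a finite-horizon form of this idea in which ties are counted exactly. The recursion and monotonicity argument of Lemma 3.1 go back to Berry [1]. Both lemmas are proved in full.

**Results.** We prove assertions (i)–(iii) of the abstract of [2] in the following form.

**Main Theorem.**

(i) *The Bayes-optimal policy has $R_T(1,0)=R_T(0,1)=\frac12$ for all $T\ge1$, and $T_{\rm c}=3$. Moreover $\max_QR_4=\frac23$, and $\frac23-R_4(p,0)=\frac32(p-\frac23)^2$.*

(ii) *For $\alpha=0,1,2$ put $T^*=7,10,11$ respectively. The rule $\mathrm{RG}(\alpha,2\alpha)$ has $R_T(0,1)=1$ for all $T\ge1$, and $T_{\rm c}=T_{\rm e}=T^*$.*

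(iii) *The Bayes-optimal policy has $D_2=0$ and $D_3=-\frac34$. The rule $\mathrm{RG}(0,0)$ has $D_T=2^{2-T}$ for all $T\ge2$. The rules $\mathrm{RG}(1,2)$ and $\mathrm{RG}(2,4)$ have $D_2=1$, and $D_T=\frac12$ for all $T\ge3$.*

We do not revisit the side computations of [2]: its controls, its floating-point measurements, and its list of Bayes-optimal derivatives beyond the departure.

**Method.** Part (i) rests on a recursion for the advantage of one arm over the other. For part (ii) we compute the regret on the square only at horizon $T^*-1$. The step to $T^*$ needs just two edges and the probability of a simple event. The one lengthy calculation is the multiplying out in Proposition 4.1, whose intermediate coefficients are printed in Appendix A.

## 2. Preliminaries

### 2.1. Two reductions

Write $u=1-p$, $v=1-q$ and $d=p-q$.

**Lemma 2.1.** *We have $R_T(p,q)=R_T(q,p)$ for the Bayes-optimal policy, and for regularised greedy when $T\ge2$. For regularised greedy, also $R_T\le R_{T+1}$ on $Q$.*

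*Proof.* The Bayes-optimal policy ignores the labels of the arms. So does the greedy rule once each arm has been pulled, and the order of those two pulls does not affect the counts. The greedy rule does not depend on $T$, and every round adds nonnegative regret. □

We may therefore work on the triangle $q\le p$, which meets $\partial Q$ in the edges $q=0$ and $p=1$. By the same symmetry the polynomial $\mathbb E N_2(T)$ equals $T/2$ on the diagonal. Hence there is a polynomial $G_T$ with

$$\mathbb EN_2(T)=\tfrac T2-dG_T,\qquad R_T=\tfrac T2d-d^2G_T\quad(q\le p).\tag{1}$$

### 2.2. A race between the arms

Fix a greedy rule and draw the rewards of each arm in advance. Let the binary words $x$ and $y$ list the first $m\ge1$ rewards of arm 1 and the first $n\ge1$ rewards of arm 2. Say that arm 1 *wins* if its pull number $m+1$ precedes pull number $n+1$ of arm 2, and that arm 2 wins otherwise. Arm 1 wins exactly when $N_1(m+n+1)>m$.

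Every nonempty prefix of a word has a score. The *floor* $\ell$ of $x$ is the least of these scores, and the *multiplicity* $k$ of $x$ is the number of prefixes attaining it. Let $\theta_{k,j}$ be the probability that a fair coin shows $j$ tails before $k$ heads, so that

$$\theta_{1,j}=2^{-j},\qquad\theta_{2,j}=(j+2)2^{-j-1}.$$

Put $\omega_x(y)=0$ if a nonempty prefix of $y$ scores below $\ell$. Otherwise put $\omega_x(y)=\theta_{k,j}$, where $j$ is the number of nonempty prefixes of $y$ that score exactly $\ell$.

**Lemma 2.2.** *Given $x$ and $y$, arm 2 wins with probability $\omega_x(y)$.*

*Proof.* To win, an arm must be selected while standing at each nonempty prefix of its word. If the floors differ, the arm with the lower floor cannot be selected at that floor while the race lasts, so it loses.

Suppose the floors agree. An arm at the floor is selected only when the other arm is there too, and then a coin decides. Each such toss moves one arm past one of its minimal prefixes. The first arm to pass all of its minimal prefixes stays above the floor for the rest of the race, so the other cannot finish. Thus arm 2 wins exactly when it takes $j$ of these tosses before arm 1 takes $k$. □

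Let $K_x^n=1-\mathbb E\,\omega_x(y)$, averaged over $y$ of length $n$. Then

$$L_{m,n}:=\mathbb P\big[N_1(m+n+1)>m\big]=\sum_{|x|=m}\mathbb P[x]\,K_x^n.\tag{2}$$

### 2.3. The one-arm table

Read $y$ as a lattice path in the $(S,F)$ plane. Its weight $\omega_x$ starts at 1 and can only fall. Let $K_x$ be the formal series whose coefficient of $q^Sv^F$ is the total weight lost by paths on arriving at $(S,F)$. By telescoping, $K_x^n$ is the part of $K_x$ of degree at most $n$ in $(q,v)$.

For $k=1$ the coefficients follow from Pascal's rule, with half the arriving weight removed at score $\ell$ and all of it removed below $\ell$. For $k=2$, successive visits to score $\ell$ lower the weight of a path to $\frac34,\frac12,\frac5{16},\dots$.

For example, take $\alpha=2$ and $x=0$, so that $\ell=\frac25$ and $k=1$. The surviving weights in the rows $S=0,1,2,3$, listed for $F=0,1,\dots$, are

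$$(1,\tfrac12),\qquad(1,\tfrac32,\tfrac32),\qquad(1,\tfrac52,4,4,2),\qquad(1,\tfrac72,\tfrac{15}2,\tfrac{23}2,\tfrac{27}2,\tfrac{27}2).$$

The losses are $\frac12$ at each of $(0,1)$ and $(0,2)$, $\frac32$ at $(1,3)$, $2$ at each of $(2,4)$ and $(2,5)$, and $\frac{27}2$ at $(3,6)$. The other entries of Table 1 are found in the same way.

| $x$ | $K_x$ for $\alpha=1$ | $K_x$ for $\alpha=2$ |
|---|---|---|
| 1 | $v+\frac12q(1+v+qv)+\frac14q^3v(1+v)+\frac34q^4v^2+\frac58q^5v^2(1+v)$ | $v+\frac12q(1+v+qv)+\frac12q^3v^2+\frac12q^4v^2(1+v)+2q^5v^3$ |
| 1110 | $v+\frac14q+\frac34qv(1+q)+\frac14q^3v+\frac12q^3v^2$ | $K_1$ |
| 110 | $v+qv+\frac12q^2v(1+v)+\frac32q^3v^2+\frac52q^4v^3$ | as for $\alpha=1$ |
| 10 | $v+(\frac12qv+\frac34q^2v^2+\frac{13}8q^3v^3)(1+v)+\frac{67}{16}q^4v^4$ | as for $\alpha=1$ |
| 1010 | $v+\frac14qv+\frac34qv^2+\frac12q^2v^2+\frac54q^2v^3+\frac{19}{16}q^3v^3$ | as for $\alpha=1$ |
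| 100 | $v+\frac12qv^2(1+v)+\frac52q^2v^4$ | as for $\alpha=1$ |
| 0 | $(\frac12v+\frac34qv^3+\frac{19}8q^2v^5)(1+v)$ | $(\frac12v+2q^2v^4)(1+v)+\frac32qv^3+\frac{27}2q^3v^6$ |
| 1000 | $K_0$ | $v^2+qv^3(1+v)$ |
| 0100 | $\frac14v+\frac34v^2+\frac12qv^3+\frac54qv^4$ | $K_{1000}$ |
| 00 | $(\frac12v^2+\frac54qv^5)(1+v)$ | $(\frac12v^2+\frac54qv^4)(1+v)+\frac{37}8q^2v^6$ |
| 000 | $\frac12v^3(1+v)$ | $\frac12v^3(1+v)+\frac72qv^6$ |
| 0000 | $\frac12v^4(1+v)$ | as for $\alpha=1$ |

Table 1. Each series is complete through degree $T^*-1-|x|$.

The series $K_x$ depends only on the floor and multiplicity of $x$. For $\alpha=1,2$ these agree within each of the groups

$$\{1,11,111,1111\},\quad\{110,1101\},\quad\{10,101,1011,1100\},\quad\{100,1001\},$$
$$\{0,01,010,011,0101,0110,0111\},\quad\{00,001,0010,0011\},\quad\{000,0001\}.$$

With every series cut at degree $n$, formula (2) becomes

$$\begin{aligned}
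L_{1,n}&=pK_1+uK_0,\\
L_{2,n}&=p^2K_1+pu(K_{10}+K_0)+u^2K_{00},\\
L_{3,n}&=p^3K_1+p^2u(K_{110}+K_{10})+pu^2(K_{100}+K_{00})+puK_0+u^3K_{000},\\
L_{4,n}&=p^4K_1+p^3u(K_{1110}+K_{110})+p^2uK_{10}+p^2u^2(K_{1010}+K_{100})\\
&\quad+pu(1-u^2)K_0+pu^3(K_{1000}+K_{0100}+K_{000})+pu^2K_{00}+u^4K_{0000}.
\end{aligned}\tag{3}$$

For $\alpha=0$ we need only $L_{1,4}$ and $L_{2,3}$. The word 11 then has multiplicity two, so the first term of $L_{2,3}$ is $p^2K_{11}$. The entries are

$$K_1^4=1-\tfrac1{16}q^4,\qquad K_{11}^3=1-\tfrac5{16}q^3,\qquad K_{10}^3=v+\tfrac12qv(1+v),$$
$$K_0^n=\sum_{j=1}^n(v/2)^j,\qquad K_{00}^3=\tfrac14v+\tfrac14v^2+\tfrac3{16}v^3.$$

## 3. The Bayes-optimal policy departs at the third horizon

Consider the state $s=(S_1,F_1,S_2,F_2)$ with $n$ rounds left. Let $V_n^i(s)$ be the expected reward from playing arm $i$ and continuing optimally. The policy follows the sign of $\Delta_n=V_n^1-V_n^2$.

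**Lemma 3.1.** *For $n\ge1$, $\Delta_n$ is strictly increasing in $S_1$ and $F_2$, and strictly decreasing in $F_1$ and $S_2$.*

*Proof.* Let $\mu_i=(S_i+1)/(N_i+2)$. The claim is clear for $\Delta_1=\mu_1-\mu_2$.

Let $E_i$ average a function of the state over one more pull of arm $i$, which succeeds with probability $\mu_i$. For $n\ge2$, in terms of positive and negative parts,

$$V_n^1=\mu_1+E_1(V_{n-1}^2+\Delta_{n-1}^+),\qquad V_n^2=\mu_2+E_2(V_{n-1}^1+\Delta_{n-1}^-).$$

Playing each arm once has the same value in either order, so

$$\Delta_n=E_1\Delta_{n-1}^+-E_2\Delta_{n-1}^-.\tag{4}$$

Assume the claim for $n-1$, and raise $S_1$ or lower $F_1$. This strictly raises $\Delta_{n-1}$ at all four successors of $s$. It also shifts the weight in $E_1$ towards the successor with the larger value. Thus $E_1\Delta_{n-1}^+$ does not fall and $E_2\Delta_{n-1}^-$ does not rise.

Now $\Delta_{n-1}$ is larger after a success of arm 1 than after a success of arm 2. So the former value is positive or the latter is negative, and one of the two changes is strict. Exchanging the arms gives the claims for $S_2$ and $F_2$. □

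**Theorem 3.2.** *Part (i) of the Main Theorem holds.*

*Proof.* By symmetry $\Delta_n(0,0,0,0)=0$, so $\Delta_n(j,0,0,k)>0$ whenever $j+k\ge1$. On the instance $(1,0)$ only the opening coin toss can therefore select arm 2, and $R_T(1,0)=\frac12$.

Let $T\le4$ and condition on the first pull being arm 1. Lemma 3.1 and symmetry fix rounds 2 and 3: stay after a success, switch after an opening failure, and toss a coin after one failure on each arm. The only state not covered is $(1,1,0,0)$. There $\Delta_1=0$, while (4) gives $\Delta_2=\frac12\cdot\frac1{10}-\frac12\cdot\frac16<0$. Round 4 compares the posterior means. The conditional probabilities of playing arm 1 in the successive rounds are thus

$$\begin{aligned}
T=2:&\quad1,\ \ p;\\
T=3:&\quad1,\ \ p,\ \ p^2+\tfrac12pu+\tfrac12uv;\\
T=4:&\quad1,\ \ p,\ \ p^2+\tfrac12uv,\ \ p^2+puv+\tfrac12uv(p+v).
\end{aligned}$$

If $A(p,q)$ is the sum of a row, symmetry gives $2dG_T=A(p,q)-A(q,p)$. By (1), on $q\le p$,

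$$R_1=\tfrac12d,\quad R_2=d-\tfrac12d^2,\quad R_3=\tfrac32d-\tfrac14(3+p+q)d^2,\quad R_4=\tfrac23-\tfrac32(d-\tfrac23)^2-pq\,d^2.\tag{5}$$

Hence $R_1,R_2\le\frac12$, whereas $R_3(\frac23,0)=\frac{16}{27}>\frac12$. The claims about $R_4$ can be read off its formula. □

## 4. Regularised greedy passes from the corner straight to the interior

Throughout this section the rule is $\mathrm{RG}(\alpha,2\alpha)$ with $\alpha\in\{0,1,2\}$, and $q\le p$. Put

$$r=\tfrac14(1-d^2)\in[0,\tfrac14],\qquad\xi=\tfrac12(p+q-1)\in[-\tfrac12,\tfrac12].$$

**Proposition 4.1.** *For $\alpha=0$,*

$$8G_6=16+17r+6r^2+\xi^2(23+16r+10\xi^2).$$

*For $\alpha=1,2$ we have $4G_{T^*-1}=P_0+\xi rP_1+\xi^2P_2$. Here, for $\alpha=1$,*

$$\begin{aligned}
P_0&=14+24r+44r^2+31r^3,\qquad P_1=4-14r-50r^2,\\
P_2&=16+42\xi-\xi^2-88\xi^3+13\xi^4-86\xi^5\\
&\quad+r(89+70\xi-103\xi^2+162\xi^3)+r^2(139+198\xi),
\end{aligned}$$

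*and for $\alpha=2$,*

$$\begin{aligned}
P_0&=16+28r+60r^2+105r^3+27r^4,\qquad P_1=4+r-126r^2,\\
P_2&=12+35\xi+74\xi^2-125\xi^3+r(47+232\xi-365\xi^2-338\xi^3)\\
&\quad+r^2(129-38\xi-74\xi^2)+240r^3+\xi^4(115+86\xi+39\xi^2-248r).
\end{aligned}$$

*Proof.* By (2),

$$Z(p,q):=\mathbb E\big(\tfrac T2-N_1(T)\big)^+=\sum_{1\le m<T/2}\min\{1,\tfrac T2-m\}\,(1-L_{m,T-1-m}).\tag{6}$$

Since $N_1-\frac T2=(\frac T2-N_2)^+-(\frac T2-N_1)^+$, symmetry gives $dG_T=Z(q,p)-Z(p,q)$. For $T\le10$ only $m\le4$ occurs in (6). Insert the formulas of Section 2.3, divide by $d$, and substitute $p+q=1+2\xi$ and $pq=r+\xi+\xi^2$. Appendix A lists the coefficients at each stage. □

**Theorem 4.2.** *If $T<T^*$, then $R_T\le1$ on $Q$.*

*Proof.* By Lemma 2.1 we may take $T=T^*-1$.

For $\alpha=0$ we have $G_6\ge2+\frac{17}8r$. By (1),

$$32(1-R_6)\ge(1-d)(32-64d+17d^2+17d^3).$$

The cubic equals $17(d-\frac56)^2(d+\frac83)+\frac{14}{27}-\frac d4$, which is positive.

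For $\alpha=1,2$ there are three steps.

*Step 1: $P_2\ge\frac92$.* When $\xi<0$ write $\eta=-\xi$. We use the tangent bound $\eta^3\ge0.48\eta-0.128$, together with $\eta^2\le\eta/2$.

Let $\alpha=1$. The coefficients of $r$ and $r^2$ are at least 8 and 40, so those terms may be dropped. For $\xi\ge0$, the term $42\xi$ outweighs the remaining negative terms. For $\xi<0$,

$$P_2\ge16-42.5\eta+88\eta^3\ge4.736-0.26\eta>\tfrac92.$$

Let $\alpha=2$. The last bracket of $P_2$ is at least $115-43-62>0$, so that term may be dropped. For $\xi\ge0$, the coefficients of $r$ and $r^2$ are positive and $74\xi^2\ge125\xi^3$, so $P_2\ge12$. For $\xi<0$, the coefficient of $r^2$ is at least 129. Replacing the convex function $129r^2+240r^3$ by its tangent at $r=\eta/2$ gives

$$P_2\ge12-35\eta+41.75\eta^2+65\eta^3+r(47-103\eta-185\eta^2+338\eta^3).$$

The right side is affine in $r$. At $r=0$ it is at least $12-35^2/167>\frac92$. At $r=\frac14$ it equals

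$$23.75-60.75\eta-4.5\eta^2+149.5\eta^3\ge4.614+8.76\eta>\tfrac92.$$

*Step 2: removing $\xi$.* For both rules $P_1^2\le17$ on $0\le r\le\frac14$. Completing the square in $\xi rP_1+\frac92\xi^2$ gives $4G_T\ge P_0-\frac{17}{18}r^2$. It follows that

$$G_T\ge\tfrac T2-1+(T-4)r+\lambda r^2,\qquad\lambda=\begin{cases}50/3,&\alpha=1,\\25,&\alpha=2.\end{cases}\tag{7}$$

Indeed, four times the difference of the two sides is at least

$$r\big(4-\tfrac{71}3r+31r^2\big)\quad(\alpha=1),\qquad r\big(4-\tfrac{737}{18}r+105r^2\big)\quad(\alpha=2).$$

The first quadratic decreases on $[0,\frac14]$ to the value $\frac1{48}$. The second has negative discriminant.

*Step 3: one variable.* Put $c=(T-4)/4$ and $t=d+d^2$. By (1) and (7),

$$1-R_T\ge(1-d)^2\Big[1-c(2d+d^2)+\tfrac\lambda{16}t^2\Big].$$

Since $2d+d^2=\frac32t+\frac18-\frac12(d-\frac12)^2$, the bracket is at least $1-\frac c8-\frac{3c}2t+\frac\lambda{16}t^2$. This equals

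$$\tfrac{25}{24}\big(t-\tfrac9{10}\big)^2\quad(\alpha=1),\qquad\tfrac{25}{16}\big(t-\tfrac{18}{25}\big)^2+\tfrac1{400}\quad(\alpha=2),$$

so it is nonnegative. □

**Proposition 4.3.** *On $\partial Q$ we have $R_{T^*}\le1$ for $\alpha=0,1$, and $R_{T^*}\le1.011$ for $\alpha=2$.*

*Proof.* *The edge $p=1$.* For $\alpha=0$, arm 2 is abandoned at its first failure. The regret $v\,\mathbb EN_2$ is its expected number of failures, so it is at most 1.

For $\alpha=1,2$, every pull raises the score of arm 1, so a second pull of arm 1 ends the use of arm 2. The words 0, 10 and 110 score below the word 1. Hence the second, third and fourth pulls of arm 2 require a won toss and one, two and three opening successes respectively. As $N_2\le10$,

$$R_{T^*}\le(1-q)\big(1+\tfrac12q+\tfrac12q^2+\tfrac72q^3\big)=1-\tfrac q2\big(1-q^2(6-7q)\big)\le1,$$

because $q^2(6-7q)\le\frac{32}{49}$.

*The edge $q=0$.* For $\alpha=0$, the arms are tied until arm 1 first succeeds, and arm 2 is never played afterwards. A tied round ends the tie with probability $p/2$. So for every $T\ge2$,

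$$R_T(p,0)=p\Big(1+\frac u2\sum_{j=0}^{T-3}(1-\tfrac p2)^j\Big)=1-u(1-\tfrac p2)^{T-2}\le1.\tag{8}$$

For $\alpha=1,2$, apply (2) with the arms exchanged. The word of arm 2 is $0^m$, so

$$R_T(p,0)=p\Big(1+\sum_{m=1}^{T-2}K_{0^m}^{T-1-m}\Big),\tag{9}$$

with $(p,u)$ in place of $(q,v)$ in the series. A word with fewer than $m$ failures scores above $0^m$, so every term of $K_{0^m}$ contains $u^m$.

For $\alpha=1$ and $T=10$, only $m\le4$ contributes. The terms of the bracket in (9) that contain no $p$ sum to at most $\sum_{j\ge0}u^j-u/2$. Table 1 then gives

$$R_{10}(p,0)\le1-pu\Big[\tfrac12-u^2(1-u^2)\big(\tfrac34+\tfrac54u^2+\tfrac{19}8pu^2\big)\Big].$$

We have $u^2(1-u^2)\le\frac14$, and both $u^4(1-u^2)$ and $pu^2$ are at most $\frac4{27}$. So the square bracket is at least $\frac12-\frac3{16}-\frac5{27}-\frac{19}{216}>0$.

For $\alpha=2$ and $T=11$, Table 1 and $K_{00000}^5=\frac12u^5$ give

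$$\begin{aligned}
R_{11}(p,0)&=p\big(1+\tfrac12u+u^2+u^3+u^4+u^5\big)+p^2u^3\big(\tfrac32+\tfrac54u+\tfrac54u^2+\tfrac72u^3\big)\\
&\quad+p^3u^4\big(2+2u+\tfrac{37}8u^2\big)+\tfrac{27}2p^4u^6.
\end{aligned}$$

By continuity we may assume $0<p<1$. Put $z=p/u$, so that $u=1/(1+z)$. Then $8(1-R_{11})=u^{10}f(z)$, where

$$f(z)=8+36z+20z^2-111z^3-231z^4+46z^5+138z^6+100z^7+32z^8+4z^9.$$

It suffices to show that $\Phi(z)=z^{-3}\big(f(z)+0.088(1+z)^{10}\big)$ is positive. The two negative terms of $f$ contribute an affine function to $\Phi$, and every other term is convex. Keeping only $36z^{-2}$ and $138z^3$,

$$\Phi''(z)\ge216z^{-4}+828z>400,$$

as one sees separately for $z\le\frac12$ and $z\ge\frac12$. Finally $\Phi(0.7)=4.119\ldots$ and $\Phi'(0.7)=-52.19\ldots$, so Taylor's theorem gives $\Phi\ge4.1-53^2/800>0$. □

**Proposition 4.4.** *For each rule, $R_{T^*}$ exceeds the bound of Proposition 4.3 at an interior instance.*

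*Proof.* We have $R_{T^*}=R_{T^*-1}+d\pi$, where $\pi$ is the probability that round $T^*$ goes to arm 2. We choose instances with $\xi=0$ and take $R_{T^*-1}$ from Proposition 4.1.

For $\alpha=0$ take $(\frac9{10},\frac1{10})$, where $R_6=0.993712$. If arm 1 opens with a failure and arm 2 with a success, then arm 2 is played for ever. Thus $\pi\ge0.01$ and $R_7>1.001$.

For $\alpha=1$ take $(\frac34,\frac14)$, where $R_9>0.984$ and $1-K_0^8>0.14$. Then

$$\pi\ge\mathbb P[N_1(10)=1]\ge u(1-K_0^8)>0.035,$$

so $R_{10}>1.001$.

For $\alpha=2$ take $(\frac34,\frac14)$ again, where $R_{10}>0.9946$. Round 11 goes to arm 2 if $N_1(11)=1$, and also if $N_1(10)=N_1(11)=2$. Therefore

$$\pi\ge(1-L_{1,9})+(L_{1,8}-L_{2,8})=1-L_{2,8}-\tfrac{27}2uq^3v^6.$$

For $x=1,10,0,00$, the values of $1-K_x^8$ exceed $0.0006$, $0.0158$, $0.1163$ and $0.2833$ respectively. By (3), $1-L_{2,8}>0.0428$. The subtracted monomial is below $0.0094$. Hence $\pi>0.0334$ and $R_{11}>1.0113$. □

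**Theorem 4.5.** *Part (ii) of the Main Theorem holds.*

*Proof.* On the instance $(0,1)$, arm 1 scores below $\frac12$ and arm 2 above $\frac12$. So arm 1 is pulled in round 1 only, and $R_T(0,1)=1$. By Theorem 4.2 this corner is a worst case for every $T<T^*$. By Propositions 4.3 and 4.4, no boundary point is a worst case at $T^*$. □

## 5. The mechanism: corner derivatives at every horizon

**Theorem 5.1.** *Part (iii) of the Main Theorem holds.*

*Proof.* For the Bayes-optimal policy, differentiate (5) along $q=0$. For $\alpha=0$, differentiate (8).

Let $\alpha=1,2$. Then $R_2(p,0)=p$, so $D_2=1$. For $T\ge3$, the terms of (9) with $m\ge2$ are $O(u^2)$. In $K_0$ the only term with a single failure is $\frac12u$, since a word with a success and at most one failure scores at least $\frac12$. Hence

$$R_T(p,0)=(1-u)\big(1+\tfrac12u+O(u^2)\big),$$

and $D_T=\frac12$. □

Thus the Bayes-optimal corner is beaten at $T_{\rm c}$ by points arbitrarily close to it. For each greedy rule, $(1,0)$ is a strict local maximiser along its edge at every $T\ge2$.

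## 6. Verification

No step above relies on a program, and the argument has not been formalised. As a check outside the proof, we evaluated the race formula at the three interior witnesses of [2, Theorem 4.3]. For $\alpha=0$ and $\alpha=2$ this also requires the words of length 3 and 5 respectively. The results round to $1.020772$, $1.019204$ and $1.026155$, which are the values reported there.

## 7. Questions

(1) Formula (6) holds for every regularised greedy rule and every $T\ge2$. Can it give the order of growth of $T_{\rm c}$ along the ray $(\alpha,2\alpha)$?

(2) All three witnesses of Proposition 4.4 lie on the line $p+q=1$. For which $\alpha$ does that line meet the set where $R_{T_{\rm c}}>1$?

## Appendix A. The coefficients in Proposition 4.1

Expand (6) as $Z=\sum z_{ij}p^iq^j$. In the matrices below, rows are indexed by $i=0,1,\dots$ and columns by $j=0,1,\dots$.

For $\alpha=0$ and $T=6$, we have $Z=2-L_{1,4}-L_{2,3}$ and

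$$16(z_{ij})=\begin{pmatrix}6&47&-29&9&-1\\-9&-46&56&-18&2\\3&-1&-27&14&0\end{pmatrix}.$$

For $\alpha=1$ and $T=9$, we have $Z=\frac72-L_{1,7}-L_{2,6}-L_{3,5}-\frac12L_{4,4}$ and

$$8(z_{ij})=\begin{pmatrix}2&46&5&-27&-66&134&-85&19\\-8&-84&133&-51&62&-124&92&-24\\12&22&-158&147&-17&-1&-9&0\\-8&27&2&-58&28&4&0&0\\2&-11&18&-10&0&0&0&0\end{pmatrix}.$$

For $\alpha=2$ and $T=10$, we have $Z=4-L_{1,8}-L_{2,7}-L_{3,6}-L_{4,5}$ and

$$8(z_{ij})=\begin{pmatrix}0&64&-26&28&-132&168&-86&16&0\\0&-190&390&-216&-49&51&51&-57&16\\0&196&-726&755&-106&-198&74&1&0\\0&-78&434&-727&437&-47&-27&0&0\\0&8&-72&160&-138&42&0&0&0\end{pmatrix}.$$

Put $e=p+q$, $w=pq$ and $h_k=(p^k-q^k)/d$. Then $h_0=0$, $h_1=1$ and $h_{k+1}=eh_k-wh_{k-1}$, and

$$G_T=\sum_{i<j}(z_{ij}-z_{ji})\,w^ih_{j-i}.$$

In the three cases this gives

$$\begin{aligned}
16G_6={}&56-32e+9e^2-e^3+w(48-16e+2e^2)+12w^2,\\[4pt]
8G_9={}&54-7e-19e^2-68e^3+134e^4-85e^5+19e^6\\
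&+w(130+58e-329e^2+216e^3-3e^4-24e^5)\\
&+w^2(206-42e-163e^2+87e^3)+w^3(112-50e),\\[4pt]
8G_{10}={}&64-26e+28e^2-132e^3+168e^4-86e^5+16e^6\\
&+w(166+126e-561e^2+395e^3-29e^4-57e^5+16e^6)\\
&+w^2(546-394e-255e^2+302e^3-79e^4)\\
&+w^3(510-366e+66e^2)+54w^4.
\end{aligned}$$

Setting $e=1+2\xi$ and $w=r+\xi+\xi^2$ yields Proposition 4.1.
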